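# On exact formulas for regular coderivatives in parametric equilibria and their minimal size

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regular coderivative of the solution map of a generalized equation over a set given by $s$ smooth inequalities. The assumptions are those of Henrion, Outrata and Surowiec: the Mangasarian–Fromovitz and constant rank conditions, the strong second-order sufficient condition, and either convex constraints or a gradient structure. Their range condition on the parameterization is dropped. Its failure is measured by an integer $k$, the defect. For unconstrained parameters we obtain an exact formula with $O(s^{k+1})$ sign conditions. For every fixed $k$ this order is optimal, in the worst case, among all systems of linear equations and inequalities with auxiliary variables. If the active gradients are linearly independent, $O((k+1)2^k s\log 2s)$ sign conditions suffice. If the constant rank condition is omitted, no finite linear or semidefinite formula need exist, even for a metric projection.

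**Keywords** Parameterized generalized equation · Regular coderivative · Constant rank CQ · B-stationarity · Extended formulation

**Mathematics Subject Classification** 49J53 · 90C31 · 90C33 · 90C60

## 1 Introduction

This paper concerns the generalized equation (GE)

$$0\in F(x,y)+\widehat N_\Gamma(y),\qquad \Gamma=\{y\in\mathbb R^m\mid q_i(y)\le 0,\ i=1,\dots,s\}, \tag{1}$$

where $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is of class $C^1$, the functions $q_i$ are of class $C^2$, and the parameter $x$ ranges over a convex polyhedron $\omega\subseteq\mathbb R^n$. Let $S(x)$ be the solution set of (1) for $x\in\omega$, and put $S(x)=\emptyset$ otherwise.

The regular coderivative $\widehat D^*S(\bar x,\bar y)$ is the natural first-order object for a mathematical program with equilibrium constraints (MPEC) governed by (1). It identifies the smooth objectives for which $(\bar x,\bar y)$ is *B-stationary*, that is, for which there is no tangent direction of descent.

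Henrion, Outrata and Surowiec [11] investigated this coderivative under the Mangasarian–Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ), so that Lagrange multipliers need not be unique. They found a short exact formula under a range condition which holds, in particular, when $\nabla_xF(\bar x,\bar y)$ is surjective. Without that condition they obtained an inner and an outer estimate. Gfrerer and Outrata [7] later computed the graphical derivative and the regular coderivative of $\widehat N_\Gamma$ without CRCQ, and Gfrerer and Ye [8] derived sharper necessary conditions for the associated MPECs.

The general exact description is of a different nature. One splits the tangent cone into up to $2^s$ convex branches and writes a multiplier system for each of them [15]. Under suitable nondegeneracy conditions these systems collapse to a single one [7,15,17,20]. Benko and Gfrerer [1] obtain outer estimates from a few selected branches, for instance from two complementary ones.

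We ask what lies between these extremes. How long must an exact formula be when nondegeneracy fails by $k$ dimensions? Is the constant rank condition then still as good as the linear independence constraint qualification (LICQ), as it is for $k=0$? For $\omega=\mathbb R^n$, and under the remaining assumptions of [11], the answers are as follows.

| Qualification of $\Gamma$ | Worst-case size of the shortest exact linear formula |
|---|---|
| LICQ | $O((k+1)2^k s\log 2s)$ |
| MFCQ and CRCQ | of exact order $s^{k+1}$ for each fixed $k$ |
| MFCQ only | infinite, already for $k=0$ |

The lower bounds rest on no complexity-theoretic hypothesis. They apply to every linear system describing the graph of the coderivative, however its coefficients depend on the data of (1). For them we use the theory of extended formulations [5,9,22]. The closest precedents known to us are the polynomial solvability of linear bilevel programs with a fixed number of lower-level variables [4], and the lower bounds with a parameter in the exponent in [6,14].

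Section 2 collects the assumptions and the notion of size. Section 3 contains the main results, namely the exact formula and the matching lower bound. Section 4 treats LICQ, and Sect. 5 shows what happens without CRCQ.

We write $\operatorname{Gr}S$ for the graph of $S$, $K^0$ for the negative polar of a cone $K$, $\#I$ for the cardinality of $I$, and $[r]$ for $\{1,\dots,r\}$.

## 2 Definitions and preliminaries

Fix $(\bar x,\bar y)\in\operatorname{Gr}S$ and let $T$ be the contingent cone to $\operatorname{Gr}S$ at this point.

**Definition 2.1** The *regular normal cone* to $\operatorname{Gr}S$ at $(\bar x,\bar y)$ is $\mathcal N:=T^0$. The *regular coderivative* is

$$\widehat D^*S(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in\mathcal N\}.$$

For a $C^1$ function $f$, the point $(\bar x,\bar y)$ is *B-stationary* for the MPEC

$$\min\{f(x,y)\mid y\in S(x)\} \tag{2}$$

if $-\nabla f(\bar x,\bar y)\in\mathcal N$.

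Put $I:=\{i\mid q_i(\bar y)=0\}$, $a_i:=\nabla q_i(\bar y)$ and $\mathcal L(x,y,\lambda):=F(x,y)+\nabla q(y)^T\lambda$. A *Lagrange multiplier* is a vector $\lambda\ge0$ supported in $I$ with $\mathcal L(\bar x,\bar y,\lambda)=0$.

MFCQ means that $\langle a_i,v\rangle<0$ for some $v$ and all $i\in I$. CRCQ means that every subfamily of $\{\nabla q_i(y)\mid i\in I\}$ has constant rank near $\bar y$. LICQ means that the $a_i$, $i\in I$, are linearly independent. We use the following assumptions.

- **(A1)** MFCQ and CRCQ hold at $\bar y$.
- **(A2)** For every Lagrange multiplier $\lambda$ one has $\langle v,\nabla_y\mathcal L(\bar x,\bar y,\lambda)v\rangle>0$ whenever $v\neq0$ is orthogonal to all $a_i$ with $\lambda_i>0$.
- **(A3)** All $q_i$ are convex, or $F$ is the partial gradient with respect to $y$ of a scalar function.

Choose any Lagrange multiplier $\bar\lambda$, and define

$$I_+:=\{i\mid\bar\lambda_i>0\},\qquad I_0:=I\setminus I_+,$$

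$$A:=\nabla_y\mathcal L(\bar x,\bar y,\bar\lambda),\qquad B:=\nabla_xF(\bar x,\bar y),\qquad D:=T_\omega(\bar x).$$

The critical cone is

$$K:=\{v\mid\langle a_i,v\rangle=0\ (i\in I_+),\ \langle a_i,v\rangle\le0\ (i\in I_0)\}.$$

The next statement is contained in [11, Theorem 2.2, formula (17) and the proof of Theorem 3.3] and is based on [15,18].

**Theorem 2.1** *Under* (A1)–(A3),

$$T=\{(d,v)\mid d\in D,\ 0\in Bd+Av+N_K(v)\}. \tag{3}$$

Let $D_{\rm lin}:=D\cap(-D)$ and $K_{\rm lin}:=K\cap(-K)$.

**Definition 2.2** The *defect* of (1) at $(\bar x,\bar y)$, relative to the chosen multiplier, is

$$k:=m-\dim E,\qquad\text{where}\quad E:=BD_{\rm lin}+AK_{\rm lin}+K^\perp .$$

Suppose that $\omega=\mathbb R^n$. Then $k\le m-\operatorname{rank}B$. Moreover, $A$ is positive definite on $K-K$ by (A2), so that $\mathbb R^m=A(K-K)\oplus K^\perp$. Hence the range condition $AK\subseteq\operatorname{Im}B$ of [11, Theorem 3.1] implies $k=0$.

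We now specify what counts as a formula.

**Definition 2.3** A *linear formula of size $N$* for a set $C$ is a representation

$$C=\{\zeta\mid\exists u:\ L_0(\zeta,u)=0,\ L(\zeta,u)\in\mathcal K\}, \tag{4}$$

where $L_0$ and $L$ are affine maps between finite-dimensional spaces and $\mathcal K=\mathbb R^N_+$. If $\mathcal K$ is the cone of positive semidefinite $N\times N$ matrices, we speak of a *semidefinite formula of size $N$*. The least sizes are denoted by $\operatorname{xc}(C)$ and $\operatorname{sxc}(C)$, with the value $\infty$ if no formula exists.

Thus auxiliary multipliers and equations are free, and only sign conditions are counted. The following facts go back to [22] in the linear case and to [5,9] in the semidefinite case.

**Lemma 2.1** *Let a convex cone $C\ni0$ have a formula* (4). *Then $C^0$ has a formula of the same kind and of size at most $N$. Moreover, there are maps $Y:C^0\to\mathcal K$ and $Z:C\to\mathcal K$ with*

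$$-\langle z,\zeta\rangle=\langle Y(z),Z(\zeta)\rangle\qquad(z\in C^0,\ \zeta\in C).$$

*Proof* Replace $\mathcal K$ by its smallest face containing all feasible values of $L$, and add the equations which confine $L$ to the span of this face. The face is a cone of the same kind and of size at most $N$, and the new system is strictly feasible.

For $z\in C^0$, the maximum of $\langle z,\zeta\rangle$ subject to (4) is $0$. By conic duality there is $Y\in\mathcal K$ such that $-\langle z,\zeta\rangle=\langle Y,L(\zeta,u)\rangle$ for all $(\zeta,u)$ satisfying the equations. Conversely, this identity implies $z\in C^0$. It amounts to finitely many linear equations in $(z,Y)$, which proves the first assertion. For the second, put $Z(\zeta):=L(\zeta,u)$ with any feasible $u$. □

## 3 When the constant rank condition holds

With each $J\subseteq I_0$ we associate the following system in the unknowns $b\in\mathbb R^m$ and $\eta\in\mathbb R^I$:

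$$\begin{gathered}
x^*\in B^Tb+N_\omega(\bar x),\qquad 0=y^*+A^Tb+\sum_{i\in I}\eta_ia_i,\qquad b\in K-K,\\
\langle a_i,b\rangle\ge0\ \ (i\in J),\qquad \eta_i\ge0\ \ (i\in I_0\setminus J).
\end{gathered}\tag{$\Sigma_J$}$$

**Theorem 3.1** *Assume* (A1)–(A3) *and let $k$ be the defect. Then $x^*\in\widehat D^*S(\bar x,\bar y)(y^*)$ if and only if $(\Sigma_J)$ is solvable for $J=I_0$ and for every $J\subseteq I_0$ with $\#J\le k$. In particular, if $\omega=\mathbb R^n$, then*

$$\operatorname{xc}(\mathcal N)\le s(s^k+2). \tag{5}$$

*Proof* Write $a(\mu):=\sum_i\mu_ia_i$. For $J\subseteq I_0$ put

$$K_J:=\{v\in K\mid\langle a_i,v\rangle=0\ (i\in J)\},$$

$$T_J:=\{(d,v)\in D\times K_J\mid Bd+Av+a(\mu)\in K^\perp\text{ for some }\mu\in\mathbb R^J_+\}.$$

By (3), $T$ is the union of the polyhedral cones $T_J$. By the Farkas lemma, $(x^*,-y^*)\in T_J^0$ if and only if $(\Sigma_J)$ is solvable. It therefore suffices to show that

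$$T\subseteq T_{I_0}+\sum_{\#J\le k}T_J. \tag{6}$$

Let $(d,v)\in T_{J_0}$ for some $J_0\subseteq I_0$, with a corresponding vector $\mu\in\mathbb R^{J_0}_+$. The polyhedron

$$M:=\{\mu'\in\mathbb R_+^{J_0}\mid a(\mu')-a(\mu)\in E\}$$

is cut out of the orthant by $k$ equations. Its vertices thus have at most $k$ nonzero components. Write

$$\mu=\sum_j\theta_j\mu^j+\mu^\infty,$$

where the sum is a convex combination of vertices of $M$ and $\mu^\infty\ge0$.

By the definition of $E$ there are $(d^j,v^j)\in D_{\rm lin}\times K_{\rm lin}$ with

$$B(d+d^j)+A(v+v^j)+a(\mu^j)\in K^\perp .$$

Hence $z^j:=(d+d^j,v+v^j)$ belongs to $T_J$ for $J=\operatorname{supp}\mu^j$. The remainder $(d^\infty,v^\infty):=(d,v)-\sum_j\theta_jz^j$ lies in $D_{\rm lin}\times K_{\rm lin}$ and satisfies

$$Bd^\infty+Av^\infty+a(\mu^\infty)\in K^\perp.$$

So it belongs to $T_{I_0}$, and (6) follows.

At most $s^k+2$ systems occur. For $\omega=\mathbb R^n$ each has at most $s$ sign conditions, which gives (5). □

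Putting $x^*=-\nabla_xf(\bar x,\bar y)$ and $y^*=\nabla_yf(\bar x,\bar y)$, we obtain necessary and sufficient conditions for B-stationarity in (2).

**Remark 3.1** For $k=0$ only $(\Sigma_\emptyset)$ and $(\Sigma_{I_0})$ remain. The difference of their solutions $b$ is orthogonal to $E=\mathbb R^m$, and so the two systems merge into

$$x^*\in B^Tb+N_\omega(\bar x),\qquad 0\in y^*+A^Tb+K^0,\qquad -b\in K.$$

For $\omega=\mathbb R^n$ this is the formula of [11]. Note also that (A1)–(A3) enter the proof of Theorem 3.1 only through (3).

**Example 3.1** In [11, Example 3.2] the range condition fails. There $\omega=\mathbb R$, $A=\operatorname{diag}(3,1,1)$, $B=(0,0,-1)^T$, $I_+=\{1\}$, and

$$a_{1,2}=(\pm1,0,-1),\qquad a_{3,4}=(0,\pm1,-1).$$

The cone $K$ is generated by $(1,\pm1,1)$, and $k=1$. The system $(\Sigma_\emptyset)$ is solvable if and only if $4x^*\le y_1^*+y_3^*$. The systems for $\{2\}$ and $I_0$ amount to $x^*\ge0$, and those for $\{3\}$ and $\{4\}$ are always solvable. Thus

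$$\widehat D^*S(\bar x,\bar y)(y^*)=\{x^*\mid 0\le 4x^*\le y_1^*+y_3^*\}.$$

For $y^*=(0,5,4)$ this set is $[0,1]$, while the inner estimate of [11] is empty.

We turn to the optimality of (5). It rests on a combinatorial lemma, whose proof adapts the induction of Kaibel and Weltge [12] to a large alphabet. For $\alpha\in[r]^t$ and $X=(X_1,\dots,X_t)$ with $X_i\subseteq[r]$, put

$$h(\alpha,X):=\#\{i\mid\alpha_i\in X_i\}.$$

A product set $\mathcal A\times\mathcal B$ of such pairs is called *admissible* if $h\ne1$ on it.

**Lemma 3.1** *At least $(r/2)^t$ admissible product sets are needed to cover all pairs with $h=0$.*

*Proof* Choose $\alpha$ and $X$ independently and uniformly. Since $\mathbb P(h=0)=2^{-t}$, it suffices to prove that every admissible product set satisfies

$$\mathbb P\big((\alpha,X)\in\mathcal A\times\mathcal B,\ h(\alpha,X)=0\big)\le r^{-t}. \tag{7}$$

This is trivial for $t=0$. Let $t\ge1$. For $\alpha'$ and $X'$ of length $t-1$ define

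$$\mathcal A(\alpha'):=\{a\mid(\alpha',a)\in\mathcal A\},\qquad \mathcal B(X'):=\{Y\mid(X',Y)\in\mathcal B\}.$$

If $\mathcal B(X')\neq\emptyset$, let $Z(X')$ be the intersection of its members. For $W\subseteq[r]$ put

$$R_W:=\{\alpha'\mid\mathcal A(\alpha')\not\subseteq W\}\times\{X'\mid\mathcal B(X')\ne\emptyset,\ Z(X')\subseteq W\}.$$

Each $R_W$ is admissible. Indeed, for $(\alpha',X')\in R_W$ take $a\in\mathcal A(\alpha')\setminus W$. Since $a\notin Z(X')$, some $Y\in\mathcal B(X')$ omits $a$. Appending $(a,Y)$ gives an element of $\mathcal A\times\mathcal B$ with the same value of $h$.

Now fix $(\alpha',X')$ such that $h(\alpha',X')=0$ and both $\mathcal A(\alpha')$ and $\mathcal B(X')$ are nonempty. No other pairs contribute to (7). Put $\nu:=\#\mathcal A(\alpha')$ and $\kappa:=\#Z(X')$. By admissibility, every $Y\in\mathcal B(X')$ is disjoint from $\mathcal A(\alpha')$, and it contains $Z(X')$. So, conditionally on $(\alpha',X')$, the event in (7) has probability at most

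$$\frac\nu r\,2^{-\nu-\kappa}\le\frac1r\,(1-2^{-\nu})\,2^{-\kappa}.$$

As $\mathcal A(\alpha')$ and $Z(X')$ are disjoint, $(1-2^{-\nu})2^{-\kappa}$ is the probability that $(\alpha',X')\in R_W$ for a uniformly random $W$. Averaging over $(\alpha',X')$ and applying the induction hypothesis to each $R_W$ yields (7). □

For $t\ge2$, call a function $c:[r]^t\to\mathbb R$ *pairwise* if it has the form

$$c(\alpha)=\sum_{i<j}c_{ij}(\alpha_i,\alpha_j).$$

**Lemma 3.2** *Suppose that there are points $z_\alpha\in T$, $\alpha\in[r]^t$, with the following property: for every nonnegative pairwise $c$ there is $\zeta_c\in\mathcal N$ such that*

$$-\langle z_\alpha,\zeta_c\rangle=c(\alpha)\qquad\text{for all }\alpha. \tag{8}$$

*Then $\operatorname{xc}(\mathcal N)\ge(r/2)^t$. If $t=2k+2$ with $k\ge1$, and $r\ge2t$, then also $\operatorname{sxc}(\mathcal N)\ge \gamma_k(r/\ln r)^{k/2}$, where $\gamma_k>0$ depends only on $k$.*

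*Proof* The functions $c_X(\alpha):=(1-h(\alpha,X))^2$ are nonnegative and pairwise. By Lemma 2.1, a linear formula of size $N$ represents the matrix $(c_X(\alpha))$ as a sum of $N$ nonnegative matrices of rank at most one. Their supports are admissible product sets which cover $\{h=0\}$, and Lemma 3.1 applies.

For the second assertion we use a theorem of Lee, Raghavendra and Steurer [14, Theorem 1.8], combined there with a degree bound of Grigoriev [10]. Let $\ell\ge3$ be odd and $r\ge2\ell$. Consider the matrix with entries

$$\big(\#(P\cap X)-\ell/2\big)^2-1/4,\qquad P,X\subseteq[r],\quad \#P=\ell.$$

The theorem states that any representation of these entries as $\langle Y_P,Z_X\rangle$, with positive semidefinite $N\times N$ matrices, requires $N\ge\gamma\,(r/\ln r)^{(\ell-1)/4}$. Here $\gamma>0$ depends only on $\ell$.

Take $\ell=2k+1$. The functions

$$\alpha\mapsto\big(\#\{i\le\ell\mid\alpha_i\in X\}-\ell/2\big)^2-1/4$$

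are pairwise, and they are nonnegative because $\ell$ is odd. Their values contain the above matrix as a submatrix. It remains to apply Lemma 2.1. □

**Theorem 3.2** *Let $k\ge0$ and $s\ge32(k+1)^2$. There is a GE* (1) *with $\omega=\mathbb R^n$, at most $s$ linear constraints and $F(x,y)=y-(x,0)$, which satisfies* (A1)–(A3) *at $(0,0)$, has defect $k$, and for which*

$$\operatorname{xc}(\mathcal N)\ge\Big(\frac{s}{32(k+1)^2}\Big)^{k+1}. \tag{9}$$

*For fixed $k\ge1$ and all large $s$, the same GE satisfies $\operatorname{sxc}(\mathcal N)\ge\gamma_k'\,(s/\ln^2s)^{k/4}$, where $\gamma_k'>0$ depends only on $k$.*

*Proof* **The construction.** Put $t:=2k+2$ and $r:=\lfloor\sqrt{s/2}/(k+1)\rfloor$. Let $U$ be the linear space of all families $p=(p_{ij})_{1\le i<j\le t}$ of real $r\times r$ matrices with consistent marginals. This means that, for some $p_1,\dots,p_t\in\mathbb R^r$, each $p_{ij}$ has row sums $p_i$ and column sums $p_j$. All the matrices then have the same total sum $\tau(p)$.

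Identify $U$ with $\mathbb R^n$ by a rational basis. Write $y=(p,u)\in\mathbb R^n\times\mathbb R^k$, and define $\Gamma$ by

$$p_{ij}(a,b)\ge0\quad(i<j),\qquad u_l\ge p_{2l-1,2l}(a,b)\quad(l\in[k]),\qquad a,b\in[r]. \tag{10}$$

These are $(2k^2+4k+1)r^2\le s$ inequalities. They hold strictly when all entries of $p$ equal $1$ and all $u_l$ equal $2$. Hence (A1)–(A3) are satisfied, with $\bar\lambda=0$ and $A$ the identity. The cone $K=\Gamma$ is pointed and has interior points, so the defect is $k$.

The point $S(x)$ is the metric projection of $(x,0)$ onto $\Gamma$. The map $S$ is continuous and positively homogeneous, whence $T=\operatorname{Gr}S$. The projection makes each $u_l$ as small as possible. Therefore every $(p,u)$ in the range of $S$ satisfies

$$p\ge0,\qquad u_l=\max_{a,b}\,p_{2l-1,2l}(a,b)\quad(l\in[k]). \tag{11}$$

**The points $z_\alpha$.** For $\alpha\in[r]^t$, let $p^\alpha_{ij}$ be the unit mass at $(\alpha_i,\alpha_j)$, and put $y_\alpha:=(p^\alpha,1,\dots,1)$. The $k$ constraints

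$$p_{2l-1,2l}(\alpha_{2l-1},\alpha_{2l})-u_l\le0$$

are active at $y_\alpha$. Adding the sum of their gradients to $y_\alpha$ gives a point of the form $(x_\alpha,0)$, whose projection is $y_\alpha$. Thus $z_\alpha:=(x_\alpha,y_\alpha)\in T$.

**The normals $\zeta_c$.** Given a pairwise function $c$, put $\Delta:=\sum_{i<j}(\max c_{ij}-\min c_{ij})$ and consider the linear function

$$f_c(p,u):=\sum_{i<j}\langle c_{ij},p_{ij}\rangle+\Delta\sum_{l=1}^k\big(\tau(p)-u_l\big).$$

Clearly $f_c(y_\alpha)=c(\alpha)$. We claim that

$$f_c(p,u)\ge\tau(p)\min c\qquad\text{whenever (11) holds}. \tag{12}$$

If $\tau(p)=0$, then $(p,u)=0$. We may thus assume $\tau(p)=1$, so that the $p_{ij}$ are probability distributions. Put $\delta:=\sum_l(1-u_l)$.

Define a random vector $\beta\in[r]^t$ as follows. For $l\in[k]$, the pair $(\beta_{2l-1},\beta_{2l})$ is a fixed maximizer in (11). The last pair $(\beta_{t-1},\beta_t)$ has the law $p_{t-1,t}$. Note that $p_i(\beta_i)\ge u_l$ for $i\in\{2l-1,2l\}$ and $l\in[k]$.

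For $i<j$, draw a pair from $p_{ij}$ and overwrite each component whose index is at most $2k$ by the corresponding component of $\beta$. By consistency of the marginals, the result has the law of $(\beta_i,\beta_j)$. The pair is altered with probability at most $\delta$. Indeed, this probability equals $1-u_l$ if $(i,j)=(2l-1,2l)$ with $l\in[k]$, and in all other cases the union bound applies. Consequently,

$$\langle c_{ij},p_{ij}\rangle\ge\mathbb E\,c_{ij}(\beta_i,\beta_j)-\delta\,(\max c_{ij}-\min c_{ij}).$$

Summation gives $f_c(p,u)\ge\mathbb E\,c(\beta)\ge\min c$, which is (12).

For $c\ge0$ it follows that $\zeta_c:=(0,-\nabla f_c)$ belongs to $\mathcal N$ and satisfies (8). Since $r^2/4\ge s/(32(k+1)^2)$, both assertions follow from Lemma 3.2. □

By (5) and (9), the formula of Theorem 3.1 is the shortest possible in the worst case, up to a factor depending only on $k$. The construction also limits algorithms which use no formula at all.

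**Corollary 3.1** *Consider the problem of deciding B-stationarity of $(0,0)$ in* (2), *for linear $F$, $q$, $f$ with rational coefficients, $\omega=\mathbb R^n$, and* (A1)–(A3). *For each fixed defect $k$ it is solvable in polynomial time. If $\Lambda$ denotes the input length, it is not solvable in time $\varphi(k)\Lambda^{o(k)}$ for any computable $\varphi$, unless the exponential time hypothesis fails.*

*Proof* The first assertion follows from Theorem 3.1 by linear programming.

For the second, let $G$ be a graph with vertex set $[r]$, and let $t=2k+2$. Let $c(\alpha)+1$ be the number of pairs $i<j$ for which $\alpha_i$ and $\alpha_j$ are equal or nonadjacent. Then $c$ is pairwise. By (12) and $f_c(y_\alpha)=c(\alpha)$, the origin is B-stationary for the objective $f_c$ and the constraints (10) if and only if $G$ has no clique on $t$ vertices. These data can be computed in time polynomial in $r$ and $k$. Under the exponential time hypothesis, such cliques cannot be detected in time $\varphi(t)r^{o(t)}$ [3]. Restricting to even $t$ is harmless, since one may add a vertex adjacent to all others. □

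## 4 When the active gradients are linearly independent

Under LICQ the exponent $k$ can be removed from $s$, by choosing the branches differently.

**Definition 4.1** A family $\mathcal J$ of subsets of $I_0$ is *$t$-universal* if, for all disjoint $P,Q\subseteq I_0$ with $\#P+\#Q\le t$, some $J\in\mathcal J$ satisfies $P\subseteq J$ and $Q\cap J=\emptyset$.

Such families, and the counting argument used below, are classical [13].

**Theorem 4.1** *Assume* LICQ, (A2) *and* (A3). *Let $k$ be the defect and let $\mathcal J$ be $(k+1)$-universal. Then $x^*\in\widehat D^*S(\bar x,\bar y)(y^*)$ if and only if $(\Sigma_J)$ is solvable for every $J\in\mathcal J$. In particular, if $\omega=\mathbb R^n$, then*

$$\operatorname{xc}(\mathcal N)\le s\,\big\lceil(k+1)\,2^{k+1}\ln(2s)\big\rceil. \tag{13}$$

*Proof* As in the proof of Theorem 3.1, it suffices to show that $T\subseteq\sum_{J\in\mathcal J}T_J$. Let $g_1,\dots,g_\ell$ generate the cone $D$. By LICQ there are vectors $e_i$, $i\in I_0$, with $\langle a_j,e_i\rangle=-\delta_{ij}$ for all $j\in I$.

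Let $(d,v)\in T$. Then there are $v_0\in K_{\rm lin}$ and a nonnegative vector $w=(\rho,\sigma,\mu)$, with $\sigma_i\mu_i=0$ for all $i\in I_0$, such that

$$d=\sum_l\rho_lg_l,\qquad v=v_0+\sum_i\sigma_ie_i,\qquad Bd+Av+a(\mu)\in K^\perp.$$

Define the linear maps

$$z(w):=\Big(\sum_l\rho_lg_l,\ \sum_i\sigma_ie_i\Big),\qquad \Phi(w):=B\sum_l\rho_lg_l+A\sum_i\sigma_ie_i+a(\mu).$$

The vector $w$ lies in the cone

$$\{w'\ge0\mid\operatorname{supp}w'\subseteq\operatorname{supp}w,\ \Phi(w')\in E\},$$

which is cut out of an orthant by $k$ homogeneous equations. Hence $w$ is a sum of elements $w^j=(\rho^j,\sigma^j,\mu^j)$ of this cone, each with at most $k+1$ nonzero components.

The supports of $\mu^j$ and $\sigma^j$ are disjoint. So some $J_j\in\mathcal J$ contains the first and avoids the second. Choose $(d^j,v^j)\in D_{\rm lin}\times K_{\rm lin}$ with $\Phi(w^j)+Bd^j+Av^j\in K^\perp$. Then

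$$z^j:=z(w^j)+(d^j,v^j)\in T_{J_j}.$$

The remainder $(d',v'):=(d,v)-\sum_jz^j$ lies in $D_{\rm lin}\times K_{\rm lin}$ and satisfies $Bd'+Av'\in K^\perp$. It therefore belongs to every $T_J$, and the inclusion is proved.

For (13), choose $N$ subsets of $I_0$ independently and uniformly. It is enough to serve the pairs $(P,Q)$ with $\#P+\#Q=\min\{k+1,\#I_0\}$, and there are at most $(2s)^{k+1}$ of them. The probability that one of them is missed is less than $(2s)^{k+1}\exp(-N2^{-k-1})$. This bound is at most $1$ for $N=\lceil(k+1)2^{k+1}\ln(2s)\rceil$. □

Universal families with $2^{k+o(k)}\log 2s$ members can be constructed deterministically [16]. Under LICQ, B-stationarity is thus decided by that many linear programs, in contrast with Corollary 3.1.

**Remark 4.1** The argument applies to any $C^1$ constraint system $g\le0$, $h=0$, $0\le G\perp H\ge0$. Let $k$ be the number of active constraints minus the rank of their gradients. As $d$ ranges over the solutions of the linearized equations, the vector of slacks of the linearized inequalities ranges over a subspace of codimension at most $k$. So every direction in the linearized feasible cone is a sum of such directions with at most $k+1$ nonzero slacks. Consequently, an objective gradient is nonnegative on that cone as soon as it is nonnegative on the branches in a $(k+1)$-universal family of sets of biactive indices. For $k=0$ two complementary branches suffice, in agreement with [1,20].

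Neither the universality of $\mathcal J$ nor an exponential factor in (13) can be dispensed with.

**Proposition 4.1** *Consider GEs with $\omega=\mathbb R^n$, $q(y)=-y$ and $F(x,y)=y-Gx$ for a matrix $G$, at the point $(0,0)$.*

*(a) If a nonempty family $\mathcal J$ of subsets of $[s]$ is not $(k+1)$-universal, then the equivalence in Theorem 4.1 fails for one of these GEs with defect at most $k$.*

*(b) Let $C\ge1$ be an integer. If $\operatorname{xc}(\mathcal N)\le\varphi(k)s^C$ for all these GEs, with $\varphi$ nondecreasing, then $\varphi(k)\ge2^{\varepsilon k}$ for some $\varepsilon>0$ and all large $k$.*

*Proof* Here $S(x)=(Gx)^+$ and $T=\operatorname{Gr}S$, and the defect is the codimension of $\operatorname{Im}G$. On $T_J$ one has $(Gd)_i\le0$ for $i\in J$ and $(Gd)_i\ge0$ for $i\notin J$.

(a) Let $(P,Q)$ violate Definition 4.1. Let the first column of $G$ be $-1$ on $P$, $+1$ on $Q$ and $0$ elsewhere. Let the other columns be the unit vectors with indices outside $P\cup Q$. The defect is $\#P+\#Q-1\le k$. The inequality $d_1\le0$ holds on $T_J$ for every $J\in\mathcal J$, but not on $T$.

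(b) Put $g:=4C+1$ and $t:=g\ell$, and split $[t]$ into $g$ groups of size $\ell$. Let $e$ range over the unions of two groups. Consider vectors with the components

$$\tau,\qquad p_e(\beta)\ \ (\beta\in[4]^e),\qquad w_{ia}\ \ (i\in[t],\ a\in[4]).$$

Let $G$ be injective, with range given by the equations

$$\sum_\beta p_e(\beta)=\tau,\qquad w_{ia}=2\sum_{\beta:\,\beta_i=a}p_e(\beta)-\tau\quad(i\in e,\ a\in[4])$$

for all $e$. For fixed $g$ we have $s=O(16^\ell)$, and the defect is at most $k_\ell:=\binom g2(8\ell+1)$.

On $T$, the negative part and the modulus of each component of $Gd$ are linear functions of $(d,v)$. Requiring that the negative parts of all $p_e(\beta)$ vanish defines a face of the polyhedral cone $\operatorname{conv}T$. At the points of $T$ in this face one has $|w_{ia}|\le\tau$. Equality for all $i,a$ defines a smaller face $\mathcal F$.

At a point of $T\cap\mathcal F$ with $\tau=1$, all one-dimensional marginals of the $p_e$ are unit masses, and they do not depend on $e$. Hence $\mathcal F$ is generated by points $z_\alpha$, $\alpha\in[4]^t$, at which each $p_e$ is the unit mass at $\alpha|_e$.

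Every pair of indices lies in some $e$. So for each nonnegative pairwise $c$ there is a linear function with the values $c(\alpha)$ at the $z_\alpha$. Adding a large multiple of a linear function exposing $\mathcal F$ makes it nonnegative on $\operatorname{conv}T$. Lemma 3.2 now gives $\operatorname{xc}(\mathcal N)\ge2^{g\ell}$. Therefore $\varphi(k_\ell)$ is at least a positive constant times $2^\ell$. Since $k_\ell$ is affine in $\ell$, the assertion follows. □

## 5 When the constant rank condition fails

Without CRCQ, the regular coderivative of $\widehat N_\Gamma$ is described in [7] by conditions indexed by all critical directions. We show that in general no finite formula can replace them. This is so even when $F(x,y)=y-x$, where $\nabla_xF$ is surjective and $S$ is the metric projection onto $\Gamma$.

**Theorem 5.1** *Let $Z$ be a nonempty compact convex semialgebraic set. There are a set $\Gamma$, given by finitely many convex inequalities of degree at most two with a Slater point, and a point in the graph of the metric projection $S$ onto $\Gamma$, such that $Z$ is a linear image of an affine section of $\mathcal N^0$.*

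*Proof* **Reduction to quadratic forms.** By [2, Theorem 2.7.2], $Z$ is a finite union of sets given by non-strict polynomial inequalities. Squared slack variables turn each of these sets, and hence their union, into a projection of a compact algebraic set. New variables for the monomials make the equations quadratic.

Enclose the resulting set in a simplex, pass to barycentric coordinates $z\in\mathbb R^p_+$, and homogenize by means of $\tau(z):=\sum_iz_i$. We obtain quadratic forms $g_1,\dots,g_\ell$ such that $Z$ is a linear image of

$$Z':=\{z\ge0\mid\tau(z)=1,\ g_j(z)\le0\ (j\in[\ell])\}.$$

Being convex, $Z$ is also the image of $\operatorname{conv}Z'$.

**The set $\Gamma$.** For $v=(z,\eta)\in\mathbb R^{p+1}$ put

$$\psi_0(v):=0,\qquad \psi_j(v):=g_j(z)-\tau(z)\eta\quad(j\in[\ell]).$$

Choose $c>0$ such that all the forms $\phi_j:=c\|\cdot\|^2+\psi_j$ are convex, and let $\phi:=\max_j\phi_j\ge0$. The set

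$$\Gamma:=\{(v,\theta)\mid v\ge0,\ \phi_j(v)\le\theta\ (j=0,\dots,\ell)\}$$

has a Slater point. The projection of $\bar x:=(0,-1)$ onto $\Gamma$ is $\bar y:=0$.

**The tangent cone.** For small $\varepsilon>0$, the projection of $\bar x+\varepsilon(\xi,\rho)$ is $(\varepsilon v_\varepsilon,\varepsilon^2\phi(v_\varepsilon))$, where $v_\varepsilon$ minimizes

$$\tfrac12\|v-\xi\|^2+(1-\varepsilon\rho)\phi(v)+\tfrac12\varepsilon^2\phi(v)^2\qquad\text{over }v\ge0.$$

Comparison with $v=0$ shows that the $v_\varepsilon$ are bounded. They therefore converge to the unique minimizer for $\varepsilon=0$. Thus $S$ is directionally differentiable at $\bar x$. Since $S$ is Lipschitz, $T$ is the graph of its directional derivative.

It follows that $T$ is the image of $\mathbb R\times\mathcal G$ under the injective linear map

$$(\rho,v,w)\mapsto\big(w+(1+2c)v,\ \rho,\ v,\ 0\big),$$

where

$$\mathcal G:=\Big\{(v,w)\ \Big|\ v\ge0,\ w\in\operatorname{conv}\{\nabla\psi_j(v)\mid\psi_j(v)=\max_i\psi_i(v)\}+N_{\mathbb R^{p+1}_+}(v)\Big\}.$$

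The cone $\mathcal G$ is closed. If finitely many of its elements sum to zero, their components $v$ vanish. Their components $w$ are then nonpositive and vanish as well. By [19, Theorem 3.15], $\operatorname{conv}\mathcal G$ is closed. Hence $\mathcal N^0=\operatorname{cl}\operatorname{conv}T$ is linearly isomorphic to $\mathbb R\times\operatorname{conv}\mathcal G$.

**The section.** Let $w_\eta$ be the last component of $w$. On $\mathcal G$ we have $\eta\ge0$ and $w_\eta\le0$. So an element of $\operatorname{conv}\mathcal G$ with $\eta=w_\eta=0$ is a sum of elements of $\mathcal G$ with the same property.

Consider such an element of $\mathcal G$ with $z\ne0$. Since $\partial\psi_j/\partial\eta=-\tau(z)<0$ for $j\ge1$, the convex combination in the definition of $\mathcal G$ puts all its weight on $j=0$. Thus $\psi_0$ attains the maximum, which means that $g_j(z)\le0$ for all $j$. Conversely, $((z,0),0)\in\mathcal G$ for every $z\in Z'$.

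The section $\{\eta=0,\ w_\eta=0,\ \tau(z)=1\}$ of $\operatorname{conv}\mathcal G$ therefore projects onto $\operatorname{conv}Z'$. □

**Corollary 5.1** *There is a GE* (1) *with $\omega=\mathbb R^n$ and $F(x,y)=y-x$ which satisfies* MFCQ, (A2) *and* (A3), *and for which $\operatorname{xc}(\mathcal N)=\operatorname{sxc}(\mathcal N)=\infty$.*

*Proof* By Scheiderer [21], some compact convex semialgebraic set $Z$ has no semidefinite formula. Apply Theorem 5.1 to it. If $\mathcal N$ had a semidefinite formula, so would $\mathcal N^0$ by Lemma 2.1, and hence so would $Z$. Every linear formula is a semidefinite one with diagonal matrices. □

## 6 Conclusions

Under (A1)–(A3), the regular coderivative of the solution map is given exactly by at most $s^k+2$ multiplier systems, all built from one arbitrary Lagrange multiplier. For unconstrained parameters and fixed defect $k$, the resulting size $O(s^{k+1})$ is optimal among linear formulas in the worst case.

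The constant rank condition and LICQ lead to the same formula when $k=0$, but they differ for every $k\ge1$, since LICQ permits a formula of almost linear size. Without the constant rank condition a finite linear or semidefinite formula may not exist.

Two quantitative questions are left open. We do not know whether the logarithm in (13) is needed. For semidefinite formulas under (A1)–(A3), the optimal exponent of $s$ is only located between $k/4$ and $k+1$.
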